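# A Classification of $f$-Contrastive Objectives via Their Minimal Batch Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contrastive learning trains an encoder by scoring each sample against a batch of candidates. Lin and Mei attached a contrastive objective to every $f$-divergence, proved that the KL and $\chi^2$ objectives yield approximately sufficient encoders at a fixed batch size, and left general $f$ open. We determine how far these guarantees extend, for every real-analytic $f$ with $f''>0$. In the SimCLR setting, a smooth per-anchor loss consistent with the $f$-objective exists if and only if $1/f''$ is affine. With two encoders, we find the exact batch size below which no procedure can select a sufficient encoder from in-batch scores, even with unlimited data and only two candidates. It is $2$ for KL, $3$ for $\chi^2$, and $m+3$ on an explicit sequence of exceptional families indexed by $m\ge0$. It is infinite for every other $f$, including squared Hellinger and Jensen–Shannon. For $m\ge1$, the exceptional objectives can be learned at rate $1/n$ by pairwise comparisons, although they have no consistent loss.

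## 1 Introduction

Contrastive methods such as SimCLR [CKNH20] and CLIP [RKH+21] learn representations from paired data. Each sample, called the anchor, is scored against its partner and against the $K-1$ other candidates in its batch. The population objectives behind these methods normalize the scores over all possible candidates, which a batch cannot do.

Lin and Mei [LM25] defined such an objective $R_f$ for every $f$-divergence. Its excess risk bounds the information that the encoder loses. For KL with $K\ge2$, and for $\chi^2$ with $K\ge3$, they bounded the information lost by an empirical risk minimizer (ERM) by an approximation error plus a term that vanishes with the sample size. For other $f$, the normalizer is defined only implicitly, and they left the analysis open [LM25, Section 4.3.1].

We show that this difficulty is intrinsic, and we identify all exceptions.

1. In their setting of augmented views and a shared encoder, a consistent finite-batch loss exists exactly when $1/f''$ is affine. Up to scale this is a one-parameter family, and its endpoints are KL and $\chi^2$.
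2. With two encoders, we compute the minimal batch size of each $f$ over all procedures that use in-batch scores. At this size the rate $1/n$ is attainable. Below it, the worst-case error does not tend to zero. Every integer $K\ge2$ is the minimal batch size of some $f$.

Section 2 discusses earlier work, and Section 3 defines the minimal batch size. Section 4 states the two classifications, and Section 5 gives examples. The proofs are in the appendices.

## 2 Related work

**Approximate sufficiency and contrastive objectives.** Approximate sufficiency was introduced for CLIP in [OLCM25] and extended to $f$-divergences in [LM25]. The normalization in $R_f$ is an optimized certainty equivalent [BT07]. Fixing the normalizer in advance gives objectives that need only one negative [NWJ10, HWGM21, LZS+24]. These are different objectives, since they require the model to represent the normalizer as well.

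**Finite batches.** The softmax loss is consistent with any number of sampled negatives [McF78, MC18]. Li et al. [LWYY26] prove population consistency for certainty-equivalent objectives and bound the finite-batch bias of the log-sum-exp loss by $O(1/K)$. Dai, Li and Schuurmans [DLS26] sort existing objectives by whether their minibatch versions are unbiased or consistent.

**Identification and elicitation.** The normalizer acts as a fixed effect attached to each anchor. In binary panel models with two periods, Chamberlain [Cha10] showed that identification singles out the logistic link. Davezies, D'Haultfœuille and Mugnier [DDM20] found further identifiable links with more periods, using functional differencing [Bon12]. Our second result is analogous, for a different model. Its lower bound matches moments of mixtures, as in [Cha10] and in multi-observation elicitation [CFMW17]. Its upper bound combines a differencing identity with pairwise tests in the style of $\rho$-estimation [BBS17].

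The contrastive results above analyze particular losses. Ours range over all per-anchor losses or all batch procedures, and give necessary and sufficient conditions. To our knowledge, both classifications are new, as are the exceptional families with $m\ge1$.

## 3 The minimal batch size

Throughout, $f:(0,\infty)\to\mathbb R$ is real-analytic, with $f''>0$ and $f(1)=0$. Subtracting a multiple of $x-1$ changes neither the objective nor the sufficiency below, so we take $f'(1)=0$. Let $\psi=(f')^{-1}$, defined on the interval $J=f'((0,\infty))$.

For a pair $(X,Y)$, write $r(x,y)=\mathbb P(x,y)/(\mathbb P(x)\mathbb P(y))$. Let $\mathbb E_\otimes$ denote expectation under the product of the marginals, and put $\mathsf B_f(a,b)=f(a)-f(b)-(a-b)f'(b)$.

**Definition 1** (Sufficiency and the $f$-objective [LM25]). For an encoder $T$ and a score $S(x,y)$,
$$
\mathrm{Suff}_f(T)=\mathbb E_\otimes\,\mathsf B_f\Big(r(x,y),\frac{\mathbb P(y\mid T(x))}{\mathbb P(y)}\Big),\qquad
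R_f(S)=-\mathbb E[S]+\inf_{c(\cdot)}\mathbb E_\otimes\big[f^*(S-c(x))+c(x)\big],
$$
where $f^*$ is the convex conjugate. The encoder is *sufficient* if $\mathrm{Suff}_f(T)=0$.

The *normalizer* $c_S(x)$ solves $\mathbb E_{\mathbb P(y)}\psi(S(x,y)-c_S(x))=1$. When it exists, put $r_S=\psi(S-c_S)$. By [LM25, Lemma 4], the excess risk is
$$
\mathrm{Suff}_f(S):=R_f(S)-\inf R_f=\mathbb E_\otimes\,\mathsf B_f(r,r_S).\tag{1}
$$
If $S$ depends on $x$ only through $T(x)$, then $\mathrm{Suff}_f(T)\le\mathrm{Suff}_f(S)$, because conditional means minimize expected Bregman divergences.

We call $S$ *exact* if $S-f'(r)$ depends only on $x$. A class containing an exact score has zero approximation error.

Two forms of $\psi$ will be special. In both, $\gamma>0$:
$$
\psi(t)=1+\gamma t,\tag{Q}
$$
$$
\psi(t)=1+a\,e^{m\gamma t}(e^{\gamma t}-1),\qquad m\in\{0,1,2,\dots\},\quad a\ge\frac{(m+1)^{m+1}}{m^m}.\tag{E$_m$}
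$$
Here $0^0=1$. The bound on $a$ ensures that the increasing branch of $\psi$ covers $(0,\infty)$, so every such choice defines an admissible $f$. Up to scale, (Q) is $\chi^2$, and (E$_0$) with $a=1$ is KL. Since $\psi'=1/f''(\psi)$, the function $1/f''$ is affine exactly in the cases (Q) and (E$_0$).

**Definition 2** (Minimal batch size).
$$
K_\star(f)=\begin{cases}
2&\text{for (E$_0$) with }a=1,\\
3&\text{for (Q)},\\
m+3&\text{for all other cases of (E$_m$)},\\
\infty&\text{otherwise.}
\end{cases}
$$

The name is justified by the following result.

**Theorem (Informal).** *A sufficient encoder can be learned from batches of size $K$, in every bounded finite class that contains an exact score, if and only if $K\ge K_\star(f)$. To do so by minimizing a loss, $1/f''$ must also be affine.*

## 4 Limits of $f$-contrastive learning

Fix any $B>1$. Constants $c,C>0$ depend only on $f$ and $B$.

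### 4.1 Setup and the ERM estimator

In an *augmentation model*, the views $X,Y$ are i.i.d. given a latent sample. A shared encoder $T$, with values in a Euclidean space, has score $S_T(x,y)=\langle T(x),T(y)\rangle$.

A *loss* with batch size $K$ is a $C^2$ function $\ell:\mathbb R^K\to\mathbb R$. For i.i.d. pairs $(x_j,y_j)$, its risk is
$$
L(S)=\mathbb E\,\ell\big(S(x_1,y_1),S(x_1,y_2),\dots,S(x_1,y_K)\big).
$$
The SimCLR risk and the $\chi^2$ risk of [LM25] both have this form.

**Definition 3** (Consistency). A loss is *$f$-consistent* if the following holds in every augmentation model with finitely many views and $r\in[1/B,B]$. Whenever $S_T$ is exact and $T'$ is not sufficient, $L(S_T)<L(S_{T'})$.

This is a weak requirement. It follows from any inequality that bounds sufficiency by a multiple of the excess risk over an exact score. The proofs of [LM25, Theorems 1 and 4] start from such inequalities.

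**Theorem 1** (Classification of consistent losses). *An $f$-consistent loss with batch size $K\ge2$ exists if and only if $1/f''$ is affine and $K\ge K_\star(f)$.*

The proof is in Appendix B.1. The condition $K\ge3$ in [LM25, Theorem 4] therefore cannot be relaxed by changing the loss. Outside one family joining KL to $\chi^2$, no fixed batch size is enough.

Theorem 1 concerns losses with no fitted auxiliary parameters, as in [LM25]. This restriction matters. If $S$ and $r$ are both symmetric and $S$ is exact, then $c_S$ is constant, so it can be fitted as one extra scalar. We show next that with two encoders no such remedy exists.

### 4.2 General procedures with two encoders

Now let $(X,Y)$ be arbitrary, and let $\mathcal S$ be a finite class of scores $\langle T(x),G(y)\rangle$. This is the CLIP setting of [OLCM25] and [LM25, Appendix D].

**Assumption 1** (Boundedness). We have $r\in[1/B,B]$. Each $S\in\mathcal S$ has a normalizer and satisfies $|S|\le B$ and $r_S\in[1/B,B]$.

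Split $n$ i.i.d. pairs into batches of size $K$. From each batch, a *batch procedure* sees $y_1,\dots,y_K$ and the matrices $(S(x_i,y_j))_{i,j\le K}$ for all $S\in\mathcal S$. It may combine the batches by any randomized rule. It returns some $\widehat S\in\mathcal S$, with encoder $\widehat T$.

This covers any in-batch loss, including one with fitted temperatures or offsets. It excludes scoring an anchor against other batches, for example after reshuffling.

**Theorem 2** (The minimal batch size is $K_\star$). *Let $K\ge2$.*

*(a) If $K\ge K_\star(f)$, there is a batch procedure such that, under Assumption 1, with probability at least $1-\delta$,*
$$
\mathrm{Suff}_f(\widehat T)\le\mathrm{Suff}_f(\widehat S)\le C\Big[\min_{S\in\mathcal S}\mathrm{Suff}_f(S)+\frac{\log(2|\mathcal S|/\delta)}{n}\Big].
$$

*(b) If $K<K_\star(f)$, there are $\varepsilon>0$, a class $\mathcal S=\{S_0,S_1\}$, and distributions $\mathbb P_0,\mathbb P_1$ on a finite space with the following properties. Both distributions satisfy Assumption 1, and $S_i$ is exact under $\mathbb P_i$. For every $n$ and every batch procedure,*
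$$
\max_{i\in\{0,1\}}\mathbb P_i\big(\mathrm{Suff}_f(\widehat T)\ge\varepsilon\big)\ge\tfrac12 .
$$

The proof is in Appendices B.2 and B.3. The instance in (b) has zero approximation error and does not depend on $n$. Under Assumption 1 all $f$-sufficiencies agree up to constant factors, so the failure also occurs in KL-sufficiency.

**Why do the exceptional families appear?** Fix an anchor and let $M_j=\mathbb E_{\mathbb P(y)}e^{j\gamma S(x,y)}$. Under (E$_m$), the normalizing equation reduces to
$$
e^{-\gamma c_S}=M_m/M_{m+1}.\tag{2}
$$
So $r_S$ is a rational function of the law of the negatives. After its denominator is cleared, it can be estimated without bias from finitely many negatives. Lemma 1 shows that only (Q) and (E$_m$) have this property.

## 5 Examples

### 5.1 Divergences with a finite minimal batch size

For (E$_0$), a consistent loss is
$$
\ell=\tfrac1a\log\big(1+e^{\gamma(s_2-s_1)}\big)+\big(1-\tfrac1a\big)\log\big(1+e^{\gamma(s_3-s_2)}\big).\tag{3}
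$$
This is InfoNCE with the positive replaced by a fresh negative with probability $1-1/a$. Related skewed objectives appear in [LS22].

For (E$_1$) with $a=4$ and $\gamma=1$, we have $\psi(t)=(2e^t-1)^2$ and
$$
f(x)=(x-1)\log\frac{1+\sqrt x}{2}-\frac{(\sqrt x-1)^2}{2}.
$$
This objective can be learned at rate $1/n$ from batches of four. It cannot be learned from batches of three, and it has no consistent loss at any batch size.

### 5.2 Squared Hellinger and other classical divergences

Under (E$_m$), the ratio $f'(x)/\log x$ has a finite positive limit as $x\to\infty$. Hence $K_\star=\infty$ for Jensen–Shannon and for every power divergence other than KL and $\chi^2$. This includes reverse KL and squared Hellinger, the third example in [LM25]. For most of these, the obstruction can be quantified.

**Corollary 1** (An error floor). *If $(x-1)f''(x)$ is not monotone on $(0,\infty)$, then Theorem 2(b) holds for every $K\ge2$ with $\varepsilon=e^{-CK}$.*

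The proof is in Appendix C. The hypothesis holds for squared Hellinger, reverse KL and Jensen–Shannon. For each of them, any polynomial rate in $n$ requires $K=\Omega(\log n)$.

## 6 Conclusion

The ERM guarantees of Lin and Mei have consistent counterparts for the divergences with affine $1/f''$, and for no other analytic divergence. With two encoders, allowing arbitrary batch procedures adds exactly the families (E$_m$) with $m\ge1$, at batch size $m+3$.

Two questions remain. Our proofs use analyticity, and we do not know whether $f\in C^2$ allows further solutions. We have also not tracked the constants in Theorem 2(a), whose dependence on $B$ and $m$ would decide whether the exceptional objectives are useful in practice.

## Appendix A. Properties of two-valued scores

Put $u=\psi-1$, and fix $\bar d\in(0,1/2)$ with $[-2\bar d,2\bar d]\subset f'((1/B,B))$.

Suppose that, for some anchor, a score equals $d\in(0,\bar d)$ on a set of marginal probability $q$ and equals $0$ elsewhere. Its normalizer is $-t$, where $t=t_d(q)\in[-d,0]$ is the unique solution of
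$$
(1-q)\,u(t)+q\,u(t+d)=0.\tag{4}
$$
If the score is exact, the positive falls in that set with probability
$$
p_d(q)=q\,\psi(t_d(q)+d).
$$
By the implicit function theorem, $t_d(q)$ and $p_d(q)$ are analytic near $(0,\bar d)\times[0,1]$. Moreover $|\partial_dt_d|\le1$, so $|\partial_dp_d|\le C$.

The degree of a rational function is the larger of the degrees of its numerator and denominator in lowest terms. Other functions have infinite degree. An analytic function $g$ has degree at most $k$ exactly when the functions $q^j$ and $q^jg(q)$, $0\le j\le k$, are linearly dependent. Equivalently, their determinant at any $2k+2$ points vanishes. In particular, a degree bound is preserved by pointwise limits.

**Lemma 1** (Rigidity). *If $\deg p_d\le k<\infty$ for all $d$ in a nonempty open subinterval of $(0,\bar d)$, then $K_\star(f)\le k+1$.*

*Proof.* The determinants above are analytic in $d$, so $\deg p_d\le k$ for all $d\in(0,\bar d)$. By (4), for $q\in(0,1)$,
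$$
\xi:=\frac{u(t+d)}{u(t)}=1-\frac1q,\qquad u(t)=\frac{q-p_d(q)}{1-q}.
$$
Hence $u(t)=U(\xi,d)$, where $U$ is analytic and is rational in $\xi$ of degree at most $k+2$. Put $\lambda=u/u'$, so that $\lambda(0)=0$ and $\lambda'(0)=1$.

**Step 1: $u$ is a rational function of $\lambda$.** As in the classical treatment of algebraic addition theorems, we let the increment tend to zero. Put $\eta_d(t)=(u(t+d)-u(t))/(d\,u(t))$, which equals $(\xi-1)/d$. There are polynomials $\pi_{0,d},\pi_{1,d}$ of degree at most $k+2$, with joint coefficient vector of norm one, such that
$$
\pi_{0,d}(\eta_d(t))+\pi_{1,d}(\eta_d(t))\,u(t)=0 .
$$
This holds on $(-d,0)$, and hence for $0<|t|<\bar d$ by the identity theorem.

Along a subsequence $d\to0$, we obtain a nontrivial relation $\pi_0(1/\lambda)+\pi_1(1/\lambda)u=0$. Since $\lambda$ is not constant, $\pi_1\ne0$. Thus $u=R(\lambda)$ for a rational function $R$, which has a simple zero at $0$.

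**Step 2: $\lambda(t)$ and $\lambda(t+d)$ are rational in $\xi$.** The derivative $\partial_dU$ is rational in $\xi$, since it is a limit of difference quotients of bounded degree. Differentiating $u^{-1}(\xi U)-u^{-1}(U)=d$ in $d$ and in $\xi$ gives
$$
\lambda(t+d)-\lambda(t)=\frac{U}{\partial_dU},\qquad \lambda(t+d)=-\frac{\xi\,\partial_\xi U}{\partial_dU}.
$$
Fix $d$, and write $\lambda(t)=\alpha(\xi)$ and $\lambda(t+d)=\beta(\xi)$. These rational functions satisfy
$$
R\circ\beta=\xi\cdot(R\circ\alpha),\qquad
\alpha\,\frac{(R\circ\alpha)'}{R\circ\alpha}=\beta\,\frac{(R\circ\beta)'}{R\circ\beta}.\tag{5}
$$
The second identity holds because both sides equal $dt/d\xi$. Both identities extend to complex $\xi$.

**Step 3: $\alpha$ has no zero in $\mathbb C$.** Suppose $\alpha(\xi_0)=0$. The function $zR'(z)/R(z)$ is holomorphic at $0$, with value $1$. Let $W$ be its local primitive with $W(0)=0$. Then $W$ is injective near $0$.

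The left side of the second identity in (5) is $(W\circ\alpha)'$, so it is holomorphic at $\xi_0$. By the first identity, $R\circ\beta$ vanishes at $\xi_0$, so its logarithmic derivative has a pole there. This forces $\beta(\xi_0)=0$.

Integrating the second identity gives $W\circ\alpha=W\circ\beta$ near $\xi_0$. Hence $\alpha=\beta$, which contradicts the first identity.

**Step 4: a linear differential equation.** As $t\uparrow0$, we have $\xi\to-\infty$ and $\xi\alpha(\xi)\to u(d)/u'(0)\ne0$. With Step 3, this shows that $1/\alpha$ is a polynomial of degree one. Thus $u'(t)/u(t)$ is a nonconstant affine function of $u(t+d)/u(t)$.

It follows that $u(\cdot+d)\in\mathrm{span}\{u,u'\}$ on $(-\bar d,\bar d)$, for every $d\in(0,\bar d)$. Differentiating twice in $d$ and letting $d\to0$ gives $u''\in\mathrm{span}\{u,u'\}$.

If this equation has a double characteristic root $\mu$, then $u=ate^{\mu t}$ and $1/\lambda=\mu+1/t$. By Step 1, $u$ is rational in $t$, so $\mu=0$. This is (Q).

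Otherwise, call the roots $\mu$ and $\mu+\gamma$. Then $u=ae^{\mu t}(e^{\gamma t}-1)$, and $\lambda$ is rational in $w=e^{\gamma t}$. By Step 1, $e^{\mu t}=g(w)$ with $g$ rational. So $\gamma wg'=\mu g$, and the leading terms at $w=0$ give $\mu=m\gamma$ with $m\in\mathbb Z$.

The sum $(2m+1)\gamma$ of the roots is real, so we may label the roots to make $\gamma>0$. Then $a>0$. Finally, $u(J)=(-1,\infty)$. Unboundedness above forces $m\ge0$. Since $\inf_{w>0}w^m(w-1)=-m^m/(m+1)^{m+1}$, we also get the bound on $a$. This is (E$_m$).

**Step 5: the degree.** Under (Q), $p_d(q)=q+\gamma d\,q(1-q)$ has degree $2$. Under (E$_m$), put $\rho=e^{\gamma d}$. Then
$$
q=\frac{1-w}{\rho^m(\rho w-1)-(w-1)},\qquad p_d=q\,\big[1+a\rho^mw^m(\rho w-1)\big].
$$
Since $q$ is a Möbius function of $w$, we may count the poles of $p_d$ in $w$. There is a pole of order $m+1$ at infinity. There is also a simple pole at $w_*=(\rho^m-1)/(\rho^{m+1}-1)$, unless $1+aw_*^m(w_*-1)=0$.

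For $m=0$, this cancellation means $a=1$. For $m\ge1$, it occurs for only finitely many $d$. In every case, some $d$ has $\deg p_d=K_\star(f)-1$. ∎

## Appendix B. Proofs in Section 4

### B.1 Proof of Theorem 1

**Existence.** An encoder with an exact score is sufficient. It is therefore enough to give a loss whose minimizers, among all scores, are the exact ones. Surplus negatives can be ignored.

Under (Q), take $\ell=s_2-s_1+\frac\gamma4(s_2-s_3)^2$, as in [LM25]. Up to an additive constant, its risk is $\frac1{2\gamma}\mathbb E_\otimes[\gamma(S-\mathbb E_{\mathbb P(y)}S)-(r-1)]^2$.

Under (E$_0$), take (3), which uses only two scores when $a=1$. Its risk is the two-candidate logistic risk for the density ratio $1+(r-1)/a=e^{\gamma f'(r)}$. Condition on the anchor and on the unordered pair of candidates $\{y,y'\}$. The unique optimal value of $S(x,y)-S(x,y')$ is then $f'(r(x,y))-f'(r(x,y'))$, as required.

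**Necessity.** Let $\ell$ be $f$-consistent. We symmetrize it in its last $K-1$ arguments, which does not change $L$.

**Step 1: models in which the exact score is stationary.** Let the views be the elements of $\mathbb F_2^k$, and put $N=2^k$. Set
$$
S(x,y)=s_{x+y},\qquad s_0=d\in(0,\bar d),\qquad s_z\in I:=(-\eta,\eta)\ \text{ for }z\ne0 .
$$
All rows have the same entries, so they share one normalizer $c_S$. The matrix $r=\psi(S-c_S)$ is symmetric, with row averages one.

Take $\eta<d$ so small that $S$ is positive definite and $r-(\min r)\mathbf 1\mathbf 1^\top$ is strictly diagonally dominant. Both properties hold when the off-diagonal scores vanish, so $\eta$ can be chosen locally uniformly in $d$.

A symmetric, nonnegative, diagonally dominant matrix is a nonnegative combination of the matrices $(e_x+e_y)(e_x+e_y)^\top$ and $e_xe_x^\top$. Hence $r/N^2$ is a mixture of laws $\nu\otimes\nu$. It defines an augmentation model with uniform marginals and $r\in(1/B,B)$, in which $S$ is exact.

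We claim that $L(S)\le L(S')$ for every positive semidefinite $S'$. Attach a uniform sign to each view, and for small $\kappa>0$ put
$$
\tilde r\big((x,\sigma),(y,\sigma')\big)=r(x,y)+\kappa\sigma\sigma'\mathbf 1\{x=y\}.
$$
This is the lift of $r-\kappa\,\mathrm{Id}$ plus $2\kappa$ times the identity, so it again defines an augmentation model. An exact score for it is
$$
f'(\tilde r)+c_S=S(x,y)+(a_\kappa+b_\kappa\sigma\sigma')\mathbf 1\{x=y\},
$$
where $b_\kappa>0$ and $a_\kappa,b_\kappa\to0$ as $\kappa\to0$. For small $\kappa$ this score is positive semidefinite, so it comes from a shared encoder.

An encoder that realizes $S'$ and ignores $\sigma$ is not sufficient in the enlarged model. Apply consistency and let $\kappa\to0$ to obtain the claim. Since $S$ is positive definite, $L$ is stationary at $S$ in every symmetric direction.

**Step 2: $K\ge K_\star(f)$.** Take $s_z=0$ for $z\ne0$, and put $q=1/N$. In this model the score $d'\mathbf 1\{x=y\}$ has risk
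$$
\pi_0(q;d')+\pi_1(q;d')\,p_d(q).
$$
Here $\pi_0,\pi_1$ are polynomials in $q$ of degree less than $K$. Their coefficients are $C^2$ in $d'$ and do not depend on $N$.

Stationarity gives $\partial_d\pi_0(q;d)+\partial_d\pi_1(q;d)\,p_d(q)=0$ at every $q=2^{-k}$. Since $p_d$ is analytic at $q=0$, this holds for all $q$.

If both derivative polynomials vanished for all $d$, the exact encoder would tie with the zero encoder, contrary to consistency. So the relation is nontrivial on an interval of values of $d$. Lemma 1 gives $K_\star(f)\le K$.

It remains to exclude (E$_m$) with $m\ge1$. Suppose that $f$ has this form. After rescaling $f$ and the arguments of $\ell$, we may take $\gamma=1$. Fix $N=2^k\ge K+m+2$ and $d\in(0,\bar d)$.

**Step 3: extension to signed measures.** For a finitely supported signed measure $Q$ on $\mathbb R$, put
$$
A(s)=\int\ell(s,\cdot)\,dQ^{\otimes(K-1)},\qquad M_j=\int e^{js}\,dQ(s),\qquad \theta=\frac{M_m}{M_{m+1}},
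$$
$$
r(s)=1+a(\theta e^s)^m(\theta e^s-1).
$$
We suppress the dependence on $Q$, and primes denote derivatives in $s$. For a functional $F$ of $Q$, let
$$
D_tF=\partial_t\,\partial_\epsilon F(Q+\epsilon\delta_t)\big|_{\epsilon=0}.
$$
If an atom of mass $1/N$ located at $t$ is moved, then $F$ changes at rate $D_tF/N$. By (2), stationarity in the coordinate $s_z=t$ says that
$$
\Phi(t):=r(t)A'(t)+\int r(s)\,D_tA(s)\,dQ(s)=0\qquad\text{at }Q=\frac1N\sum_z\delta_{s_z}.\tag{6}
$$

Let $\mathcal Q$ be the affine space of measures $\delta_d/N+Q'$, where $Q'$ is a finitely supported signed measure on $I$ of mass $1-1/N$. Fix $t\in I\cup\{d\}$ and finitely many points of $I$. The expression $M_{m+1}^{m+1}\Phi(t)$ is a polynomial of degree at most $K+m$ in the masses of these points.

In (6), at least $N-2\ge K+m$ atoms can be distributed freely among the points. A polynomial of degree at most $j$ that vanishes on the simplex lattice of order $j$ vanishes on its affine hull. Hence $\Phi(t)=0$ on all of $\mathcal Q$, wherever $M_{m+1}\neq0$.

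**Step 4: symmetry of second derivatives.** Suppose $M_mM_{m+1}\ne0$, and put $Z=a\theta^mM_m$. Direct differentiation gives
$$
r'(s)=a(\theta e^s)^m\big((m+1)\theta e^s-m\big),\qquad D_sr(t)=-r'(s)r'(t)/Z .
$$
With $b(t)=Z^{-1}\big[r'(t)A'(t)+\int r'\,D_tA\,dQ\big]$, it follows that
$$
D_s\Phi(t)=r'(s)\big[D_tA(s)-b(t)\big]+\Big\{r(t)D_sA'(t)+r(s)D_tA'(s)+\int r\,D_sD_tA\,dQ\Big\}.
$$
The expression in braces is symmetric in $s$ and $t$.

Let $t\in I$ and $s\in I\cup\{d\}$. Then $D_s\Phi(t)=D_t\Phi(s)=0$ on $\mathcal Q$. Indeed, for points of $I$ these are derivatives along $\mathcal Q$, and $D_d\Phi(t)=0$ follows by varying $d$. Therefore
$$
r'(s)\big[D_tA(s)-b(t)\big]=r'(t)\big[D_sA(t)-b(s)\big].\tag{7}
$$

Consider the hyperplane
$$
H_t=\{Q\in\mathcal Q:(m+1)e^tM_m=mM_{m+1}\}.
$$
At its points with $M_mM_{m+1}\ne0$, the function $r'$ vanishes at $t$ and nowhere else. So (7) and continuity give $D_tA(s)=b(t)$ for all $s\in I\cup\{d\}$.

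Because $m\ge1$, the functions $1,e^{ms},e^{(m+1)s}$ are linearly independent on $I$. Thus $M_m,M_{m+1}$ are free coordinates on $\mathcal Q$, and the points just considered are dense in $H_t$. For each $s\in I$, the polynomial functional $F=A(s)-A(d)$ therefore satisfies
$$
D_tF=0\ \text{ on }H_t,\qquad\text{for every }t\in I.\tag{8}
$$

**Step 5: $F$ is constant on $\mathcal Q$.** Write $(\zeta_1,\zeta_2)=(M_m,M_{m+1})$. Choose measures $\nu_1,\nu_2$ on $I$ of mass zero that are dual to these coordinates. Every $Q\in\mathcal Q$ is uniquely $Q^\circ+\zeta_1\nu_1+\zeta_2\nu_2$, where $Q^\circ$ lies in $\mathcal Q^\circ=\{\zeta_1=\zeta_2=0\}$.

The space $\mathcal Q^\circ$ is contained in every $H_t$. Integrating (8) in $t$ shows that, at its points, $F$ has zero derivative along every measure of mass zero on $I$. So $F$ is constant on $\mathcal Q^\circ$.

Suppose $F$ is not constant on $\mathcal Q$. Expand it in $\zeta$, and let $F_j(\zeta;Q^\circ)$ be its lowest nonzero homogeneous part of degree $j\ge1$. Put $\zeta(t)=(me^{mt},(m+1)e^{(m+1)t})$, which equals $D_t\zeta$.

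Applying $D_t$ to a coefficient that depends only on $Q^\circ$ gives another such coefficient. Hence the part of $D_tF$ of degree $j-1$ is $\zeta(t)\cdot\nabla_\zeta F_j$. Moreover, $H_t$ consists of the points with $\zeta=\tau\zeta(t)$, $\tau\in\mathbb R$.

By Euler's identity, the coefficient of $\tau^{j-1}$ in (8) is $jF_j(\zeta(t);Q^\circ)$. So $F_j(\cdot\,;Q^\circ)$ vanishes in infinitely many directions, for every $Q^\circ$. This forces $F_j=0$, a contradiction.

**Step 6: the loss is degenerate.** By Step 5, $A(s)=A(d)+g(s)$ for $s\in I$, where $g$ does not depend on $Q\in\mathcal Q$. Since $\int r\,dQ=1$, equation (6) becomes
$$
r(t)g'(t)+D_tA(d)=0,\qquad t\in I .
$$
The second term is a polynomial in $Q$, whereas $r(t)$ has a pole along $M_{m+1}=0$. Hence $g'=0$ and $D_tA(d)=0$. So $A(d)$ and $A(s)$, $s\in I$, depend only on $d$. Call them $A_1(d)$ and $A_0(d)$.

This holds for every $d\in(0,\bar d)$. In a model from Step 1, stationarity in the diagonal entry now reads $pA_1'(d)+(1-p)A_0'(d)=0$, where $p=\mathbb P(X=Y)$. Raising all the off-diagonal scores changes $p$, so $A_0'=A_1'=0$.

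Thus, in the model of Step 2 with this $N$, the scores $d'\mathbf 1\{x=y\}$ with $d'\in[0,\bar d)$ all have the same risk. The exact encoder ties with the zero encoder, which contradicts consistency. ∎

### B.2 Proof of Theorem 2(a)

Divide the batches into disjoint groups of $K_\star$ pairs. This gives at least $n/(2K_\star)$ independent groups. For one group and $S,S'\in\mathcal S$, put
$$
s_j=S(x_1,y_j),\qquad v_j=e^{\gamma s_j},\qquad h=S'-S,\qquad h_j=h(x_1,y_j).
$$
Define
$$
Z(S,S')=\begin{cases}
(h_1-h_2)\,v_2&\text{for KL},\\[2pt]
h_1-h_2-\frac\gamma2(h_2-h_3)(s_2-s_3)&\text{for (Q)},\\[2pt]
(h_1-h_2)\prod_{j=3}^{m+3}v_j^{m+1}-\frac a2(h_2-h_3)(v_2-v_3)\prod_{j=2}^{m+3}v_j^m&\text{otherwise.}
\end{cases}
$$
Let the weight $\Lambda_S(x)$ be $M_1$, $1$ and $M_{m+1}^{m+1}$ in the three cases. It lies in $[c,C]$.

In the first case $r_S=v/M_1$, where $v=e^{\gamma S}$. In the second, $r_S=1+\gamma(S-\mathbb E_{\mathbb P(y)}S)$. In the third, (2) gives
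$$
\Lambda_S\,(r_S-1)=a\big(v^{m+1}M_m^{m+1}-v^mM_m^mM_{m+1}\big).
$$
Given $x_1$, the $y_j$ are independent. Expanding the products shows that, in each case,
$$
\mathbb E\,Z(S,S')=\mathbb E_\otimes\big[\Lambda_S\,(r-r_S)\,h\big].\tag{9}
$$

The statistic $Z$ is unchanged when a function of $x$ is added to $h$. We may therefore replace $h$ by
$$
[f'(r)-f'(r_S)]-[f'(r)-f'(r_{S'})].
$$
Put $\Delta_S^2=\mathbb E_\otimes(r-r_S)^2$. Since $c\le f''\le C$ on $[1/B,B]$, equation (9) yields
$$
c\Delta_S^2-C\Delta_S\Delta_{S'}\le\mathbb E\,Z(S,S')\le C\Delta_S^2+C\Delta_S\Delta_{S'}.
$$
We also have $|Z|\le C$ and, since $r\le B$, $\mathbb EZ^2\le C(\Delta_S^2+\Delta_{S'}^2)$.

Let $\widehat W(S,S')$ be the average of $Z(S,S')-Z(S',S)$ over the groups, and put $\eta=\log(2|\mathcal S|/\delta)/n$. Apply Bernstein's inequality, a union bound and Young's inequality. With probability at least $1-\delta$,
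$$
\widehat W(S,S')\ge c\Delta_S^2-C\Delta_{S'}^2-C\eta\qquad\text{for all }S,S'\in\mathcal S .
$$

The procedure returns a minimizer $\widehat S$ of $S\mapsto\max_{S'}\widehat W(S,S')$. For any $S^\circ\in\mathcal S$, antisymmetry of $\widehat W$ gives
$$
c\Delta_{\widehat S}^2-C\Delta_{S^\circ}^2-C\eta\le\widehat W(\widehat S,S^\circ)\le\max_S\widehat W(S^\circ,S)=-\min_S\widehat W(S,S^\circ)\le C\Delta_{S^\circ}^2+C\eta .
$$
By (1), $c\Delta_S^2\le\mathrm{Suff}_f(S)\le C\Delta_S^2$, and the claim follows. ∎

### B.3 Proof of Theorem 2(b)

**Step 1: matching moments.** Let $V_d(q)=(q^j,\,q^jp_d(q))_{0\le j<K}\in[0,1]^{2K}$. Since $K<K_\star(f)$, Lemma 1 gives some $d_0$ with $\deg p_{d_0}\ge K$. Then
$$
\sigma:=\lambda_{\min}\Big(\int_0^1V_{d_0}V_{d_0}^\top\,dq\Big)\in(0,1].\tag{10}
$$

Let $\mu_0$ be uniform on $\{1/N,\dots,(N-1)/N\}$, and put $\Sigma_d=\mathbb E_{\mu_0}V_dV_d^\top$. Choose $N>K$ so large that $\lambda_{\min}(\Sigma_{d_0})\ge\sigma/2$.

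Set $d_1=d_0(1-c\sigma/K)$ with $c$ small. We have $\|V_d\|\le\sqrt{2K}$ and $\|V_{d_0}-V_{d_1}\|\le C\sqrt K\,|d_0-d_1|$. Hence $\lambda_{\min}(\Sigma_{d_1})\ge\sigma/4$, and
$$
\mu_1(q):=\mu_0(q)\Big(1+V_{d_1}(q)^\top\Sigma_{d_1}^{-1}\,\mathbb E_{\mu_0}[V_{d_0}-V_{d_1}]\Big)
$$
satisfies $\mu_1/\mu_0\in[1/2,3/2]$. By construction,
$$
\sum_q\mu_1(q)V_{d_1}(q)=\sum_q\mu_0(q)V_{d_0}(q).\tag{11}
$$
The constant coordinate of (11) shows that $\mu_1$ is a probability distribution.

**Step 2: the instance.** An anchor is $x=(b_0,b_1,\omega)$, where $b_0,b_1$ are bits and $\omega\in\{0,1\}^N$ is a nonconstant string. Its partner is a position $y\in\{1,\dots,N\}$. Define
$$
T_i(x)=d_{b_i}\,\omega,\qquad G(y)=e_y,\qquad S_i(x,y)=d_{b_i}\,\omega_y .
$$
Under $\mathbb P_i$, the bits are fair and independent. Draw $q\sim\mu_{b_i}$, and then draw $\omega$ uniformly among the strings with $Nq$ ones. Finally, let
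$$
\mathbb P_i(y\mid x)=\frac1N\,\psi\big(t_{d_{b_i}}(q)+d_{b_i}\omega_y\big).
$$
These probabilities sum to one by (4).

By permutation symmetry, $Y$ is uniform and independent of $(b_0,b_1,q)$. So $S_i$ is exact under $\mathbb P_i$. Under either distribution, both normalized scores lie in $[-\bar d,\bar d]$, so Assumption 1 holds.

**Step 3: the batches have the same law.** Under either distribution, $y_1,\dots,y_K$ are i.i.d. uniform, and the anchors are independent given them. The two score rows of an anchor are determined by its bits $(b_0,b_1)$ and by its string at the positions $y_1,\dots,y_K$.

One of these positions is the anchor's own partner. Given $b_i=b$ and $q$, the entry there equals one with probability $p_{d_b}(q)$. Given that entry, the entries at the at most $K-1$ other distinct positions are sampled without replacement. The probability of any pattern on them is a polynomial in $q$ of degree less than $K$.

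Thus each full pattern has conditional probability $w^\top V_{d_b}(q)$, for a vector $w$ that does not depend on $b$ or $i$. By (11), its average over $q\sim\mu_b$ does not depend on $b$. The observations of a batch procedure therefore have the same law under $\mathbb P_0$ and $\mathbb P_1$, for every $n$. Under at least one $\mathbb P_i$, the procedure returns $S_{1-i}$ with probability at least $1/2$.

**Step 4: the wrong encoder is insufficient.** Work under $\mathbb P_i$. Observing $T_{1-i}(x)$ is equivalent to observing $(b_{1-i},\omega)$. Given these, $b_i=1$ has probability $\mu_1(q)/(\mu_0(q)+\mu_1(q))\in[1/3,3/5]$.

Let $r^{(b)}(y)=\psi(t_{d_b}(q)+d_b\omega_y)$ be the density ratio when $b_i=b$. Since $\psi'\ge c$ on $[-\bar d,\bar d]$,
$$
\mathbb E_{\mathbb P(y)}\big(r^{(0)}-r^{(1)}\big)^2\ge c\min_{\tau\in\mathbb R}\mathbb E_{\mathbb P(y)}\big(\tau+(d_0-d_1)\omega_y\big)^2=c\,q(1-q)(d_0-d_1)^2 .
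$$
Now use the strong convexity of $f$ on $[1/B,B]$ in Definition 1, together with $\mathbb E_{\mu_0}[q(1-q)]\ge1/6$. This gives
$$
\mathrm{Suff}_f(T_{1-i})\ge c\,(d_0\sigma/K)^2=:\varepsilon.\tag{12}
$$
∎

## Appendix C. Proofs in Section 5

**Proof of Corollary 1.** By (12), it is enough to find one $d_0=d$, independent of $K$, for which the eigenvalue in (10) satisfies $\sigma\ge e^{-CK}$.

We have $u/u'=(\psi-1)f''(\psi)$. By hypothesis, this function is not monotone on some compact interval $J_0\subset J$ with $0$ in its interior. Extend the solution of (4) to $t\in J_0$ by
$$
q(t)=-\frac{u(t)}{u(t+d)-u(t)}.
$$
As $d\to0$, we have $-d\,q(t)\to u(t)/u'(t)$. Fix $d$ so small that $q$ is not monotone on $J_0$, $[-d,0]\subset J_0$, and $J_0+d\subset J$. Near a local extremum of $q$, there are disjoint compact intervals $I_1,I_2\subset J_0$ that $q$ maps onto the same nondegenerate interval $I_*$, with $0\notin I_*$.

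Let $\pi_0,\pi_1$ be polynomials of degree less than $K$, with joint coefficient vector of norm one. Put
$$
F(t)=\pi_0(q(t))+\pi_1(q(t))\,q(t)\,\psi(t+d),\qquad
\epsilon=\sup_{[-d,0]}|F|=\sup_{[0,1]}|\pi_0+\pi_1p_d| .
$$
The function $F$ is holomorphic and bounded by $C^K$ on a fixed connected complex neighborhood of $J_0$. By the two-constants theorem for harmonic measure, $\sup_{J_0}|F|\le\epsilon^\vartheta C^K$, where $\vartheta\in(0,1)$ does not depend on $K$.

For $t_1\in I_1$ and $t_2\in I_2$ with the same image $q\in I_*$,
$$
F(t_1)-F(t_2)=\pi_1(q)\,q\,\big[\psi(t_1+d)-\psi(t_2+d)\big].
$$
The last two factors are bounded away from zero. So $|\pi_1|$, and then $|\pi_0|$, is at most $\epsilon^\vartheta C^K$ on $I_*$.

The coefficients of a polynomial of degree less than $K$ are at most $C^K$ times its supremum on $I_*$. Hence $1\le\epsilon^\vartheta C^K$, which gives $\epsilon\ge e^{-CK}$.

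Finally, $\pi_0+\pi_1p_d$ is $CK^2$-Lipschitz on $[0,1]$, so its squared $L^2$ norm is at least $c\epsilon^3/K^2$. Minimizing over $(\pi_0,\pi_1)$ gives $\sigma\ge e^{-CK}$. ∎
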